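\documentclass[review]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dr}{\mathcal{D}}

\begin{document}

\begin{frontmatter}
\title{An all-time residual bound for the mean-field model of delay-coupled Izhikevich neurons with Cauchy noise and slow adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a network of $N$ identical Izhikevich neurons with a bounded synaptic conductance and a synaptic delay. Each neuron has its own adaptation variable, has its peak and reset at infinity, and receives independent Cauchy white noise. The four-dimensional mean-field model of Chen and Campbell was derived for a heterogeneous, noise-free network, by a moment closure with no error estimate.
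We prove that the noisy network satisfies these equations after a transient, with a residual of order $a+N^{-1/2}$ uniformly in time, when the adaptation rate $a$ is small. The coupling strength, the positive delay and the adaptation strength $w_\mathrm{jump}/a\ge0$ are fixed but arbitrary, and the macroscopic dynamics need not be stable. The subthreshold parameter $b$ must satisfy an explicit smallness condition, which the values fit to CA3 pyramidal neurons meet for noise intensities of at least $0.002$.
The proof uses an explicit change of variable that exposes a restoring force on each adaptation current, whatever the common input.
Consequently, if the mean-field model has a stable state or a bursting cycle in a slow-fast sense that we specify, then with high probability the network follows it for times as long as any power of $N$. This includes bursts with nested fast oscillations. An example shows that the noise cannot be replaced by Lorentzian heterogeneity.
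\end{abstract}

\begin{keyword}
Izhikevich neuron \sep Mean field \sep Moment closure \sep Cauchy noise \sep Synaptic delay \sep Population bursting
\end{keyword}
\end{frontmatter}

\section{INTRODUCTION}

The value of a next-generation neural mass model is that its solutions describe a particular network of spiking neurons. For quadratic integrate-and-fire (QIF) neurons, this link is supplied by the Ott-Antonsen theory \cite{OA} and the Lorentzian ansatz \cite{MPR}. The same equations arise whether the neurons have Lorentzian heterogeneity or are identical and driven by Cauchy noise \cite{TP,PCP,CM}.

The link is lost when each neuron has its own spike frequency adaptation (SFA) variable, as in the Izhikevich model \cite{Izh}. Low-dimensional models are then obtained by replacing the individual adaptation currents by their mean \cite{CC22,Gast,Ferrara,Guerreiro}. A similar closure was used earlier for population density equations \cite{NC,NLC}. Chen and Campbell \cite{CC23} extended their four-dimensional model to include a synaptic delay, and found population bursting and slow-fast nested collective oscillations (COs). They also asked whether the model represents a homogeneous network with noise. As far as we know, the support for these closures is formal and numerical. Pietras, Clusella and Montbri\'o \cite{PCM} pointed out that a single mean adaptation current misses the narrowing of the distribution of firing rates in a heterogeneous network. They recovered an exact reduction by changing the adaptation law.

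In this paper, we keep the adaptation law and identify a network that the model of \cite{CC22,CC23} provably describes. It consists of $N$ identical Izhikevich neurons with infinite peak and reset, independent Cauchy noise, a bounded conductance and a positive delay. Suppose that the adaptation rate $a$ is small, with $w_\mathrm{jump}/a$ fixed, and that $b$ satisfies condition \eqref{eq:H} below. Theorem~\ref{thm:main} then shows that, after a transient, the network obeys the four mean-field equations with a residual of order $a+N^{-1/2}$. The bound does not grow with time. It requires neither weak coupling nor weak spike-triggered adaptation, and it holds whether the collective activity is stationary, periodic or irregular. This answers the question of \cite{CC23} for Cauchy noise.

Averaging suggests that noise should keep the adaptation currents close together. To turn this into the stated bound, three points must be settled. The spread of the currents must remain small for all time, under an input that has no prescribed form. This spread is expected to be of order $\sqrt a$, so its first-order effect must cancel. Finally, for $b\neq0$ the adaptation variable diverges at every spike \cite{Touboul}. We treat all three with one explicit corrector, $\log(v_k-\zeta)$, where $\zeta$ solves the mean-field Riccati equation \emph{backward} in time. Correctors are a standard tool in stochastic averaging \cite{PV}. The replacement of Cauchy disorder by a complex parameter goes back to Lloyd \cite{Lloyd}, and the forward and backward solutions are the Weyl functions of spectral theory \cite{JM}. Our observation is that, with this corrector, spike-triggered adaptation is restoring at every voltage and every instant.

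Sec.~\ref{sec:model} sets up the network and the mean-field model. Sec.~\ref{sec:error} states and proves the error bound. Sec.~\ref{sec:macro} applies it to bursting and compares noise with heterogeneity, and Sec.~\ref{sec:disc} discusses related work and limitations. Supporting estimates are proved in the appendices.

\section{Model description}\label{sec:model}

Let $v_k$, $w_k$ and $n_k$ be the membrane potential, adaptation current and spike count of the $k$th neuron, and write $\av{f}=N^{-1}\sum_{k=1}^Nf_k$. The network is
\begin{equation}\label{eq:net}
\begin{split}
dv_k&=\big(P(v_k)-w_k\big)\,dt+\Gamma\,dL_k,\qquad P(x)=x^2-A(t)x+B(t),\\
dw_k&=a(bv_k-w_k)\,dt+w_\mathrm{jump}\,dn_k .
\end{split}
\end{equation}
Here $\Gamma>0$, and the $L_k$ are independent Cauchy processes with respect to a filtration $(\F_t)$, normalized by $\E e^{i\lambda L_k(t)}=e^{-|\lambda|t}$. A spike occurs when $v_k$ reaches $+\infty$, and $v_k$ then restarts from $-\infty$. As in \cite{CC23}, this is the limit $v_\mathrm{peak}=-v_\mathrm{reset}\to\infty$. Thus $\int v_k\,dt$ is a principal value across a spike, and $w_k-ab\log|v_k+i|$ stays finite and jumps by $w_\mathrm{jump}$. \ref{app:exist} shows that these rules determine a unique global solution.

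The neurons are coupled through a conductance with delay $D>0$:
\begin{equation}\label{eq:syn}
\begin{gathered}
A=\alpha+g_\mathrm{syn}\min(s,1),\qquad B=\eta+I_\mathrm{ext}(t)+g_\mathrm{syn}e_r\min(s,1),\\
ds=-(s/\tau_s)\,dt+s_\mathrm{jump}\,d\av{n}(t-D).
\end{gathered}
\end{equation}
The minimum implements the bound on the gating variable required in \cite{CC23}. The current $I_\mathrm{ext}$ is bounded and deterministic, and $s(0),s_\mathrm{jump}\ge0$. On $[0,D]$ the delayed spike train is replaced by a prescribed bounded rate.

The mean-field equations are
\begin{equation}\label{eq:mf}
\begin{aligned}
r'&=\Gamma/\pi+2rV-Ar, & V'&=P(V)-\pi^2r^2-W,\\
W'&=a(bV-W)+w_\mathrm{jump}r,\qquad & S'&=-S/\tau_s+s_\mathrm{jump}\,r(t-D),
\end{aligned}
\end{equation}
where $S$ has the same initial data as $s$. If $A$ and $B$ are evaluated at $S$ in place of $s$, this is the closed model of \cite{CC23}, with $\Gamma$ in the role of the half-width $\Delta_\eta$.

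We cannot expect the network to stay near one solution of the closed model for all time, since even on a stable limit cycle its phase may drift. We therefore solve \eqref{eq:mf} with the coefficients $A,B$ generated by the network. The resulting functions $(r,V,W,S)$ satisfy the closed model, except that the gating variable entering $A$ and $B$ is perturbed by at most $|s-S|$. We call $s-S$ the \emph{residual}. Our task is to show that it is small, and that $(r,V,W)$ describe the state of the neurons.

It is convenient to put
\[
\beta=\frac{w_\mathrm{jump}}{a}\ge0,\qquad \mu=b-\frac{i\beta}{\pi},\qquad z=V+i\pi r,\qquad dZ_k=v_k\,dt+i\pi\,dn_k .
\]
Then
\begin{equation}\label{eq:complex}
z'=P(z)+i\Gamma-W,\qquad W'=-aW+a\Re(\mu z),\qquad dw_k=-aw_k\,dt+a\Re(\mu\,dZ_k).
\end{equation}
We write $\HH^+$ and $\HH^-$ for the open upper and lower half-planes.

Only two properties of the coupling will be used. We call an input $(A,B)$ \emph{admissible}, with constants $M$ and $h\in(0,1]$, if $|A|,|B|\le M$ and its restriction to $[0,t+h]$ is $\F_t$-measurable for every $t$. The input \eqref{eq:syn} is admissible with $h=\min(D,1)$.

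\section{Error analysis}\label{sec:error}

\subsection{Main result}

Our condition on $b$ is
\begin{equation}\label{eq:H}
\kappa\,m\,(7+4|\mu|)<\Gamma,\qquad\text{where}\quad \kappa=\frac{|\mu|-\beta/\pi}{2},\quad m=1+2M+\Gamma .
\end{equation}
If $b=0$, then $\kappa=0$ and there is no restriction. For $\beta>0$ we have $\kappa\le\pi b^2/(4\beta)$. The CA3 values in \cite[Table 1]{CC23} are $b=-0.0062$ and $\beta=0.0189/0.0077$, so $\kappa\approx1.23\times10^{-5}$. With $M=6$, which covers the ranges $0\le g_\mathrm{syn}\le5$ and $0\le\eta\le0.5$ studied there, \eqref{eq:H} holds for all $\Gamma\ge0.002$.

\begin{theorem}\label{thm:main}
Fix $M,\Gamma>0$, $b\in\mathbb R$ and $\beta\ge0$ satisfying \eqref{eq:H}. Fix also $h\in(0,1]$, $\tau_s>0$, $z(0)\in\HH^+$ and a compact set $K\subset\HH^-$. There are positive constants $a_0,c,C$ and $C_p$ $(p\ge1)$, depending only on these data, with the following property.

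Let $0<a\le a_0$ and $N\ge1$. Take any admissible input and any deterministic initial values with $|v_k(0)|,|w_k(0)|,|W(0)|\le M$, and put $\delta_0=\max_k|w_k(0)-W(0)|$. Then there are random variables $R_j\ge0$ with $\|R_j\|_{L^p}\le C_p$ for all $p$ such that, for every integer $j\ge0$, each of
\begin{align}
&\sup_{j\le t\le j+1}\ \sup_{\omega\in K}\ \left|\av{\frac1{v-\omega}}-\frac1{z-\omega}\right|,\label{eq:a}\\
&\int_j^{j+1}\Big(|\av{w}-W|+\av{(w-W)^2}\Big)\,dt,\label{eq:b}\\
&\int_j^{j+1}\left|\int_0^te^{-(t-u)/\tau_s}\big(d\av{n}(u)-r(u)\,du\big)\right|dt\label{eq:c}
\end{align}
is almost surely at most
\begin{equation}\label{eq:eps}
\varepsilon_j=C\big(a+e^{-cj}+\delta_0e^{-caj}\big)+N^{-1/2}R_j .
\end{equation}
In particular, for the network \eqref{eq:net}--\eqref{eq:syn}, $\int_j^{j+1}|s-S|\,dt$ satisfies a bound of this form, with constants depending also on $D$ and $s_\mathrm{jump}$.
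\end{theorem}

The function $1/(z-\omega)$ is the Stieltjes transform of the Lorentzian with centre $V$ and half-width $\pi r$. Thus \eqref{eq:a} justifies the Lorentzian ansatz, and at $\omega=-i$ it controls the Kuramoto order parameter. The bound on \eqref{eq:b} justifies the moment closure, and that on \eqref{eq:c} identifies $r$ with the firing rate.

From now on, $c$, $C$ and the constants in $O(\cdot)$ may change from line to line. They never depend on $a$, $N$, $t$ or the input.

\subsection{The restoring force on the adaptation currents}

The noise $\Gamma L_k$ has jump measure $\nu(d\lambda)=\Gamma\,d\lambda/(\pi\lambda^2)$. Let $g$ be holomorphic near the closure of $\HH^+$, with at most logarithmic growth. The Poisson formula gives $\E g(v+\Gamma L_k(t))=g(v+i\Gamma t)$, so the generator of the noise maps $g$ to $i\Gamma g'$. Hence, for a deterministic Lipschitz path $\zeta$ in $\HH^-$, It\^o's formula gives
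\begin{equation}\label{eq:ito}
d\log(v_k-\zeta)=dZ_k+\left[\zeta-A+\frac{P(\zeta)+i\Gamma-w_k-\zeta'}{v_k-\zeta}\right]dt+d\mathcal M_k ,
\end{equation}
where $\mathcal M_k$ is a martingale. We used $P(v)-P(\zeta)=(v-\zeta)(v+\zeta-A)$, and the fact that $\arg(v_k-\zeta)$ jumps from $0$ to $\pi$ at a spike. The same formula holds for $z$, with $z\,dt$ and $W$ in place of $dZ_k$ and $w_k$, and with no martingale. Rescaling $\lambda$ by $|v-\omega|$ shows that
\begin{equation}\label{eq:jumps}
\int\big|\log(v+\lambda-\omega)-\log(v-\omega)\big|^p\,\nu(d\lambda)\le\frac{C_p}{|v-\omega|}\qquad(p\ge2,\ v\in\mathbb R,\ \omega\in\HH^-).
\end{equation}

Let $\xi_k=w_k-W$ and $f(x)=\log(x+i)/(x+i)$. For $\omega\in\HH^-$ define
\begin{gather*}
\ell_k(t,\omega)=\log(v_k-\omega)-\log(z-\omega),\qquad q_k(t,\omega)=-\partial_\omega\ell_k=\frac1{v_k-\omega}-\frac1{z-\omega},\\
U_k(t,\omega)=\xi_k-a\Re(\mu\ell_k)-a^2\Re\big[\mu\big(f(v_k)-f(z)\big)\big],\qquad X_k(t)=U_k(t,-i).
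\end{gather*}
The corrected deviations $U_k$ and $X_k$ are finite and do not jump at spikes. We shall evaluate them along \emph{backward solutions}, that is, solutions of
\begin{equation}\label{eq:back}
\zeta'=P(\zeta)+i\Gamma-W\quad\text{on }[0,t],\qquad\zeta(t)=\omega\in\HH^- .
\end{equation}

\begin{lemma}\label{lem:ric}
For small $a$, $W$ is bounded and $z$ remains in a fixed compact subset of $\HH^+$. Backward solutions with $\omega$ in a compact subset of $\HH^-$ remain in a fixed compact subset of $\HH^-$. With $y=-\Im\zeta$, they satisfy
\[
\int_u^t\Big(1-\frac\kappa y\Big)\ge c(t-u)-C,\qquad\int_u^t\Re(2\zeta-A)\ge c(t-u)-C\qquad(0\le u\le t).
\]
\end{lemma}

The proof is in \ref{app:ric}. It follows that, for $\omega$ in a compact set,
\begin{equation}\label{eq:compare}
U_k=X_k+O(a),\quad \xi_k=X_k+a\Re[\mu\log(v_k+i)]+O(a),\quad \frac{\xi_k}{v_k-\omega}=\frac{X_k}{v_k-\omega}+O(a).
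\end{equation}
For a process $F_k(t,\omega)$ and a path $\zeta$, let $\dr F_k$ be the drift of $F_k$ at fixed $\omega$ plus $\nabla_\omega F_k\cdot\zeta'$, evaluated at $\omega=\zeta(t)$. For deterministic $\zeta$ this is the drift of $F_k(t,\zeta(t))$.

Put $\Lambda=P(\zeta)+i\Gamma-W-\zeta'$, which vanishes for backward solutions. By \eqref{eq:ito},
\begin{equation}\label{eq:ell}
d\ell_k=dZ_k-z\,dt+\Big[\Lambda q_k-\frac{\xi_k}{v_k-\zeta}\Big]dt+d\mathcal M_k ,
\end{equation}
while \eqref{eq:complex} gives $d\xi_k=-a\xi_k\,dt+a\Re[\mu(dZ_k-z\,dt)]$. The terms $dZ_k-z\,dt$ therefore cancel in $dU_k$. The drift of $f(v_k)$ is
\[
\big(P(v_k)+i\Gamma-w_k\big)f'(v_k)=-\log(v_k+i)+O(1+|X_k|),
\]
which cancels the logarithm contained in $-a\xi_k$. We arrive at
\begin{equation}\label{eq:key}
\dr U_k=-aX_k\Big(1-\Re\frac{\mu}{v_k-\zeta}\Big)-a\Re(\mu\Lambda q_k)+O(a^2)(1+|X_k|).
\end{equation}
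Inversion maps the half-plane $\Im x\ge y>0$ into the closed disc with centre $-i/(2y)$ and radius $1/(2y)$. Thus
\begin{equation}\label{eq:sign}
\Re(\mu/x)\le\kappa/y\qquad\text{whenever }\Im x\ge y>0 .
\end{equation}
Eqs.~\eqref{eq:key} and \eqref{eq:sign} contain the mechanism behind the theorem. Along a backward solution, the deviation of each neuron is pulled back at a rate of at least $a(1-\kappa/y)$, whatever its voltage and however large $\beta$ is. For later use, It\^o's formula also gives, along backward solutions,
\begin{equation}\label{eq:q}
\dr q_k=-(2\zeta-A)q_k+\frac{\xi_k}{(v_k-\zeta)^2}.
\end{equation}

We need two further lemmas, proved in \ref{app:prob}. The first gives rough bounds for a single neuron.

\begin{lemma}\label{lem:single}
For small $a$ and each $p\ge2$, $\sup_t\E|X_k(t)|^p\le C_p$. Given $\F_{t_0}$, the conditional $L^p$ norms of
\[
a^{-1}\sup_{t_0\le u\le t_0+1}|X_k(u)-X_k(t_0)|,\qquad n_k(t_0+1)-n_k(t_0),\qquad\int_{t_0}^{t_0+1}|v_k|^{1/2}\,du
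\]
are at most $C_p(1+|X_k(t_0)|)$.
\end{lemma}

In a finite network, a backward solution depends on future input, and hence on future noise. The second lemma allows us to use the drift formulas nevertheless, after averaging over the population.

\begin{lemma}\label{lem:avg}
Let $F_k$ be $U_k$ or $U_k^2$, with $\gamma=a$, or one of $X_kq_k$, $q_k$ and $\pi n_k-\pi\int_0^tr-\Im\ell_k$, with $\gamma=1$. Fix a compact set $K'\subset\HH^-$ and constants $c,C>0$. There are random variables $R_j$ with $\|R_j\|_{L^p}\le C_p$ such that, almost surely,
\[
\left|\Big[J\av{F}(\cdot,\zeta)\Big]_{t'}^{t}-\int_{t'}^t\big(J'\av{F}+J\av{\dr F}\big)\,du\right|\le N^{-1/2}R_j
\]
simultaneously for all $t\in[j,j+1]$, all $t'\in[0,t]$, all Lipschitz paths $\zeta$ in $K'$ with $|\zeta'|\le C$, and all Lipschitz weights with $|J(u)|+|J'(u)|\le Ce^{-c\gamma(t-u)}$ on $[t',t]$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

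Write $G\preceq\varepsilon$ if $\sup_{[j,j+1]}|G|$ has a bound of the form \eqref{eq:eps} for all $j$. If $G$ depends on $\omega$, the bound is to be uniform on each compact subset of $\HH^-$. By Minkowski's inequality, such bounds are preserved by sums, bounded time shifts, and convolution with $e^{-ct}$ or $ae^{-cat}$, at the cost of changing the constants. Note that $|U_k(0,\omega)|\le\delta_0+Ca$.

\medskip\noindent\emph{Step 1: the spread of the adaptation currents.}
Let $\zeta$ be the backward solution with $\zeta(t)=-i$. By \eqref{eq:jumps}, the jumps of $U_k$ contribute $O(a^2)$ to the drift of $U_k^2$. Thus \eqref{eq:compare}, \eqref{eq:key} and \eqref{eq:sign} give
\[
\dr(U_k^2)\le-2a(1-\kappa/y)U_k^2+Ca^2(1+U_k^2).
\]
Take $J(u)=\exp\big(-\int_u^t[2a(1-\kappa/y)-Ca^2]\big)$. By Lemma~\ref{lem:ric}, $J(u)\le Ce^{-ca(t-u)}$ for small $a$. Lemma~\ref{lem:avg} yields
\[
\av{X^2}(t)\le Ce^{-cat}(\delta_0+a)^2+Ca^2\int_0^tJ\,du+N^{-1/2}R_j .
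\]
Since $\delta_0\le2M$, we obtain $\av{X^2}\preceq\varepsilon$.

\medskip\noindent\emph{Step 2: the correlation between adaptation and voltage.}
Let $\zeta(t)=\omega$ and $J(u)=\exp\big(-\int_u^t(2\zeta-A)\big)$, so that $|J(u)|\le Ce^{-c(t-u)}$. The drift of $X_k$ is $O(a)(1+|X_k|)$, by \eqref{eq:key} with the constant path $-i$. The joint jumps of $X_k$ and $q_k$ contribute $O(a)$. Therefore \eqref{eq:q} gives
\[
J'X_kq_k+J\dr(X_kq_k)=J\cdot O(X_k^2+a).
\]
Lemma~\ref{lem:avg} and Step 1 show that $\av{Xq}\preceq\varepsilon$.

\medskip\noindent\emph{Step 3: the mean adaptation current.}
Let $\zeta(t)=-i$. Average \eqref{eq:key} and use $1/(v_k-\zeta)=q_k+1/(z-\zeta)$ to get
\[
\av{\dr U}=-a\av{U}\Big(1-\Re\frac\mu{z-\zeta}\Big)+a\Re\big(\mu\av{Xq}\big)+O(a^2)\big(1+\av{X^2}\big).
\]
Take $J(u)=\exp\big(-a\int_u^t[1-\Re(\mu/(z-\zeta))]\big)$. Since $\Im(z-\zeta)\ge y$, we again have $J(u)\le Ce^{-ca(t-u)}$. Lemma~\ref{lem:avg} and Steps 1 and 2 give $\av{X}\preceq\varepsilon$. Together with Step 2 and \eqref{eq:compare}, this shows that
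\begin{equation}\label{eq:force}
\av{\frac{X}{v-\omega}}\preceq\varepsilon,\qquad\av{\frac{\xi}{v-\omega}}\preceq\varepsilon,\qquad\av{\frac{\xi}{(v-\omega)^2}}\preceq\varepsilon .
\end{equation}
The last bound follows from the second by Cauchy's estimate in $\omega$.

\medskip\noindent\emph{Step 4: the voltage distribution.}
Apply Lemma~\ref{lem:avg} to $q_k$, with the path and weight of Step 2. By \eqref{eq:q} and \eqref{eq:force}, $\av{q}\preceq\varepsilon$. This is the bound on \eqref{eq:a}.

\medskip\noindent\emph{Step 5: a smoothed spike count.}
Put
\[
\Theta(t)=\pi\av{n}(t)-\pi\int_0^tr\,du,\qquad\widetilde\Theta(t,\omega)=\Theta(t)-\Im\av{\ell}(t,\omega).
\]
By \eqref{eq:ell}, $\dr\widetilde\Theta=\Im\av{\xi/(v-\zeta)}$ along backward solutions. Also, $\nabla_\omega\widetilde\Theta\preceq\varepsilon$ by Step 4. Lemma~\ref{lem:avg} with $J=1$ therefore gives
\begin{equation}\label{eq:smooth}
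\widetilde\Theta(t,\omega)-\widetilde\Theta(t',\omega')\preceq\varepsilon ,
\end{equation}
uniformly for $0\le t-t'\le1$ and for $\omega,\omega'$ in compact sets.

\medskip\noindent\emph{Step 6: the true spike count.}
It remains to bound
\[
\vartheta(t)=\Theta(t)-\widetilde\Theta(t,-i)=\av{\arg(v+i)}-\arg(z+i).
\]
This observable is discontinuous at a spike, and here we use the delay. Fix a nonnegative multiple $t_0$ of $h/2$. Given $\F_{t_0}$, the functions $A,B,z,W$ are known on $[t_0,t_0+h]$, and the neurons evolve independently on that interval.

Let $t\in[t_0+h/2,t_0+h]$. For $|x|\le1$, let $\zeta_x=-\varphi_x'/\varphi_x$, where
\[
\varphi_x''+A\varphi_x'+(B-W-x+i\Gamma)\varphi_x=0,\qquad\varphi_x(t)=0,\quad\varphi_x'(t)=1 .
\]
Then $\zeta_x$ solves the equation in \eqref{eq:back} with $W+x$ in place of $W$. \ref{app:ric} shows that $\zeta_x(u)\in\HH^-$ for $t_0\le u<t$, that $\Im\zeta_x$ is bounded, and that $\Re\zeta_x(u)\to+\infty$ as $u\uparrow t$. It also shows that $\zeta_x(t_0)$ lies in a fixed compact subset of $\HH^-$, that $|\varphi_x(t_0)|\ge c$, and that
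\begin{equation}\label{eq:sing}
\frac1{|v-\zeta_x(u)|}\le C+\frac{C}{t-u}\,\mathbf 1\{4(t-u)|v|\ge1\}\qquad(v\in\mathbb R).
\end{equation}
Define
\[
\Psi(x,v)=\pi-\arg\big(v-\zeta_x(t_0)\big)-\int_{t_0}^t\Im\zeta_x\,du .
\]
The last term, with its sign, is the increment of $\arg\varphi_x$ over $[t_0,t)$. The limiting direction of $\varphi_x$ at $t$ does not depend on $x$, and $\varphi_x(t_0)$ and $\varphi_x'(t_0)$ have bounded $x$-derivatives. Hence $\Psi$ and its first two $x$-derivatives are bounded. With $\omega_t=\zeta_0(t_0)$, we get
\begin{equation}\label{eq:taylor}
\Psi(x,v)=\Psi(0,v)+x\Big(c_1+\Im\frac{c_2}{v-\omega_t}\Big)+O(x^2),
\end{equation}
where $c_1$ and $c_2$ are bounded and are the same for all neurons.

Suppose first that $x=X_k(t_0)$ satisfies $|x|\le1$. Take the imaginary part of \eqref{eq:ito} along $\zeta_x$, integrate from $t_0$ to $t''<t$, and take the conditional expectation. For almost every $t$, the neuron almost surely does not spike at time $t$. In that case $\arg(v_k-\zeta_x)\to\pi$ as $t''\uparrow t$, and we obtain
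\begin{equation}\label{eq:count}
\begin{split}
\pi\,\E\big[n_k(t)-n_k(t_0)\mid\F_{t_0}\big]&=\Psi\big(x,v_k(t_0)\big)+\mathcal E_k(t),\\
\mathcal E_k(t)&=\E\Big[\int_{t_0}^t\Im\frac{\xi_k-x}{v_k-\zeta_x}\,du\Bigm|\F_{t_0}\Big].
\end{split}
\end{equation}
To justify the limit and bound $\mathcal E_k$, take absolute values inside, use \eqref{eq:sing}, and integrate over $t$ first. This gives
\begin{equation}\label{eq:Ek}
\int_{t_0+h/2}^{t_0+h}|\mathcal E_k|\,dt\le C\,\E\Big[\int_{t_0}^{t_0+h}|\xi_k-x|\,\big(1+\log|v_k+i|\big)\,du\Bigm|\F_{t_0}\Big]\le Ca .
\end{equation}
The last inequality follows from $|\xi_k-x|\le|X_k-x|+Ca(1+\log|v_k+i|)$, the Cauchy-Schwarz inequality and Lemma~\ref{lem:single}.

If $|X_k(t_0)|>1$, put $\mathcal E_k=0$. By Lemma~\ref{lem:single}, \eqref{eq:count} still holds when $\Psi$ is replaced by the right side of \eqref{eq:taylor}, because every term is then $O(x^2)$. The calculation leading to \eqref{eq:count}, applied to $z$, gives $\pi\int_{t_0}^tr\,du=\Psi(0,z(t_0))$. Subtracting and averaging, we find
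\[
\E[\Theta(t)\mid\F_{t_0}]=\widetilde\Theta(t_0,\omega_t)+c_1\av{X}+\Im\Big(c_2\av{\frac X{v-\omega_t}}\Big)+O\big(\av{X^2}\big)+\av{\mathcal E}(t),
\]
with $X$ and $v$ evaluated at $t_0$. The three terms containing $X$ are $\preceq\varepsilon$ by Steps 1 and 3.

The difference $\Theta(t)-\E[\Theta(t)\mid\F_{t_0}]$ is an average of $N$ conditionally independent, centred variables with bounded moments. By the Marcinkiewicz-Zygmund inequality, its $L^p$ norm is at most $C_pN^{-1/2}$. Combining this with \eqref{eq:smooth} and \eqref{eq:Ek}, and using $|\vartheta|\le\pi$ on $[0,h/2]$, we conclude that
\begin{equation}\label{eq:theta}
\int_j^{j+1}|\vartheta|\,dt\le\varepsilon_j .
\end{equation}

\medskip\noindent\emph{Step 7: conclusion.}
Since $\Theta(0)=0$, integration by parts gives
\[
\int_0^te^{-(t-u)/\tau_s}\,d\Theta(u)=e^{-t/\tau_s}\Theta(t)+\frac1{\tau_s}\int_0^te^{-(t-u)/\tau_s}\big(\Theta(t)-\Theta(u)\big)\,du .
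\]
By \eqref{eq:smooth}, $|\Theta(t)-\Theta(u)|\le|\vartheta(t)|+|\vartheta(u)|+\sum_{l=\lfloor u\rfloor}^{\lfloor t\rfloor}\varepsilon_l$. With \eqref{eq:theta}, this proves the bound on \eqref{eq:c}. The residual $s-S$ vanishes on $[0,D]$, and afterwards equals $s_\mathrm{jump}$ times the inner integral in \eqref{eq:c} at time $t-D$.

Finally, by \eqref{eq:compare} the integrand in \eqref{eq:b} is at most $|\av{X}|+2\av{X^2}+Ca(1+\av{|v|^{1/2}})$. The first two terms are $\preceq\varepsilon$. By Lemma~\ref{lem:single}, $\int_{t_0}^{t_0+h}\av{|v|^{1/2}}du$ has conditional mean at most $C(1+\av{X^2}(t_0))$. As in Step 6, it differs from that mean by $O(N^{-1/2})$ in every $L^p$. This bounds \eqref{eq:b}.\qed

\section{Macroscopic dynamics of the network}\label{sec:macro}

\subsection{Stable states and population bursting}

Theorem~\ref{thm:main} reduces questions about the network to questions about small disturbances of four equations. These equations contain $a$ themselves, so we express the required stability through the usual slow-fast dissection \cite{PR,Rinzel}.

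Let $I_\mathrm{ext}$ be constant. The \emph{fast subsystem} is the closed model for $(z,S)$, with $W$ frozen at a value $w$. Its state $\mathbf x_t$ is the history of $(z,S)$ on $[t-D,t]$, with the supremum norm. A \emph{stable branch} over an open interval is a family of compact invariant sets $\mathcal A_w$, continuous in the Hausdorff distance, such that the following hold uniformly on compact subintervals:
\begin{itemize}
\item $\mathcal A_w$ is Lyapunov stable and uniformly attracts a neighbourhood of fixed size;
\item the time averages of $bV+\beta r-w$ along solutions in $\mathcal A_w$ converge uniformly to a continuous function $G(w)$.
\end{itemize}
A branch of equilibria represents asynchronous firing, and a branch of periodic orbits represents fast COs.

A \emph{bursting cycle} consists of two stable branches and two jumps. The branch $\mathcal A^-$ lies over $(w_-,w_1)$ and the branch $\mathcal A^+$ over $(w_0,w_+)$, where $w_0<w_-<w_+<w_1$ and $\sup G^-<0<\inf G^+$. The jump at $w_-$ is specified by a closed set $\mathcal V$ of histories with the following properties, for $w$ near $w_-$:
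\begin{itemize}
\item[(J1)] for $w>w_-$, $\mathcal V$ contains a neighbourhood of $\mathcal A^-_w$ of fixed size;
\item[(J2)] for some $T_0,c_0>0$, the average of $bV+\beta r-w$ over any solution segment of length $T_0$ in $\mathcal V$ is at most $-c_0$;
\item[(J3)] for $w<w_-$, no solution remains in $\mathcal V$ for all time;
\item[(J4)] for $w=w_-$, every solution that lies in $\mathcal V$ for $t\le0$ and on $\partial\mathcal V$ at $t=0$ converges to $\mathcal A^+_{w_-}$.
\end{itemize}
The jump at $w_+$ satisfies the reflected conditions. These conditions are modelled on the passage through a fold of equilibria or of periodic orbits. If $\mathcal A^-$ consists of equilibria and $\mathcal A^+$ of periodic orbits, the cycle is a slow-fast nested CO.

\begin{corollary}\label{cor:burst}
Consider the network \eqref{eq:net}--\eqref{eq:syn} under the assumptions of Theorem~\ref{thm:main}, with constant $I_\mathrm{ext}$. Suppose that the fast subsystem has a stable branch, and let $I$ be a compact subinterval of its domain. For $\theta>0$ and $p\ge1$, there are $\rho,T,a_1,N_1>0$ with the following property.

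Let $a\le a_1$, $N\ge N_1$ and $t_1\ge T/a$; if $\delta_0=0$, then $t_1\ge T$ suffices. Outside an event of probability at most $N^{-p}$, the errors \eqref{eq:a}--\eqref{eq:c} are at most $\theta$ on $[t_1,t_1+N^p]$. If moreover $W(t_1)\in I$ and $\mathbf x_{t_1}$ is within $\rho$ of $\mathcal A_{W(t_1)}$, then the following hold on that interval.
\begin{itemize}
\item[(i)] Suppose that $G>0$ to the left of some $w_*$ and $G<0$ to its right. After a time $O(1/a)$, $W$ remains within $\theta$ of $w_*$, and $\mathbf x_t$ remains within $\theta$ of $\mathcal A_{w_*}$.
\item[(ii)] Suppose that the branch belongs to a bursting cycle. Then the network alternates between the two branches. Each complete phase has a duration within $\theta/a$ of
\[
\frac1a\int_{w_-}^{w_+}\frac{dw}{|G^\pm(w)|},
\]
and $\mathbf x_t$ is within $\theta$ of $\mathcal A^\pm_{W(t)}$ except for a time at most $\theta/a$ in each phase.
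\end{itemize}
\end{corollary}

The initial condition can be arranged by taking $\delta_0=0$ and prescribing the conductance along a suitable mean-field solution until time $t_1$. This input is also admissible, so the proof below applies to it.

\begin{proof}
Markov's inequality with a large exponent shows that, with the stated probability, all the relevant $R_j$ are at most $N^{1/4}$. The errors and the residual are then as small as we wish on every unit interval. The rest of the argument is deterministic. In (ii) it is enough to treat one phase and iterate.

Consider any sequence of paths for which $a$ and the residual tend to zero. The paths are bounded and uniformly Lipschitz, and $W'=O(a)$. By Gronwall's inequality, on any interval of fixed length they are within $o(1)$ of solutions of the fast subsystem. By the Arzel\`a-Ascoli theorem, any time shifts of them have a subsequence converging locally uniformly to such a solution.

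Over a compact part of a branch, choose a small $\theta'$, and a time after which the fast subsystem maps the $\theta'$-neighbourhood of $\mathcal A_w$ into its $\theta'/2$-neighbourhood. By induction over intervals of this length, and by Lyapunov stability, the paths remain close to the branch. Over a long fixed interval of length $T'$, $W$ then changes by $aT'G(W)$, up to an arbitrarily small multiple of $aT'$. This proves (i). It also gives the time spent over each compact subinterval of $(w_-,w_+)$ in (ii).

Now consider the jump at $w_-$, and fix a small $\theta''>0$. The paths follow $\mathcal A^-$ until $W=w_-+\theta''$, and by (J1) they are then in $\mathcal V$. While they remain there, (J2) makes $W$ decrease by at least $ac_0T_0/2$ in each time $T_0$. They must leave $\mathcal V$ before $W=w_--\theta''$. Otherwise, a limit of shifts centred where $W=w_--\theta''/2$ would contradict (J3).

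Thus the passage takes a time $O(\theta''/a)$. Since $\theta''$ is arbitrary, the exit occurs at $W=w_-+o(1)$, after a stay in $\mathcal V$ whose length tends to infinity. Every limit of shifts centred at the exit is therefore a solution as in (J4). So the paths enter the attracting neighbourhood of $\mathcal A^+$ within a bounded time, and the next phase begins. The jump at $w_+$ is treated in the same way.
\end{proof}

\subsection{Noise and heterogeneity}

Without adaptation, Cauchy noise and Lorentzian heterogeneity lead to the same mean-field model. The following elementary example, in line with the observations of \cite{NC,PCM}, shows that they cannot be exchanged in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:quenched}
Let $b=g_\mathrm{syn}=I_\mathrm{ext}=0$ and $\beta>0$. Consider an infinite, noise-free population with $w_k(0)=0$, whose currents $\eta_k$ are Lorentzian with centre $\alpha^2/4$ and half-width $\Delta$. Its long-time mean firing rate is at most
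\[
\frac a2+\frac{\Delta}{2\pi\beta}\log\big(1+\Delta^{-2}\big)+\frac{2\Delta}{\pi^2}.
\]
The model \eqref{eq:mf} with $\eta=\alpha^2/4$ and $\Gamma=\Delta$ has exactly one equilibrium with $r>0$. Its rate $r_*$ does not depend on $a$, and $r_*\sim(\Delta^2/(4\pi^2\beta))^{1/3}$ as $\Delta\to0$.
\end{proposition}

\begin{proof}
With $\hat v=v_k-\alpha/2$ and $\hat\eta=\eta_k-\alpha^2/4$, we have $\hat v'=\hat v^2+\hat\eta-w_k$ and $w_k\ge0$. If $\hat\eta\le0$, the neuron fires at most once. If $\hat\eta>0$, comparison gives $n_k(t)\le1+t\sqrt{\hat\eta}/\pi$.

After a reset, $\hat v$ cannot cross zero while $w_k\ge\hat\eta$. Hence $w_k\le\hat\eta+a\beta$ at all times. Since $a\beta n_k(t)=w_k(t)+a\int_0^tw_k\,du$, we get $\limsup n_k(t)/t\le\hat\eta/\beta+a$. Integrate this bound against the Lorentzian for $0<\hat\eta\le1$, and the bound $\sqrt{\hat\eta}/\pi$ for $\hat\eta>1$. The reverse Fatou lemma gives the first claim.

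The equilibria of \eqref{eq:mf} satisfy $\pi^2r^4+\beta r^3=\Delta^2/(4\pi^2)$, which gives the second claim.
\end{proof}

In this example the fast subsystem has a stable equilibrium for every $w$, and $G$ is decreasing. By Corollary~\ref{cor:burst}(i), identical neurons with noise $\Gamma=\Delta$ do fire at the rate $r_*$ in the limit $a\to0$, $N\to\infty$. In the same limit, the heterogeneous population is slower by a factor that is unbounded as $\Delta\to0$.

Theorem~\ref{thm:main} also gives the correct model when heterogeneity and noise are both present. Suppose that the currents $\eta_k$ take $n_0$ values in a bounded interval. Each class receives an admissible input, so the theorem applies to each class separately. We obtain one copy of $(r,V,W)$ per class, with $S$ driven by the weighted mean of the rates. By the Cauchy-Schwarz inequality, the residual is of order $a+(n_0/N)^{1/2}$ after the transient.

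\section{Discussion}\label{sec:disc}

We proved that, under condition \eqref{eq:H}, the delayed mean-field model of \cite{CC23} describes identical Izhikevich neurons with Cauchy noise and slow adaptation, with a residual of order $a+N^{-1/2}$ at all times after a transient. Noise gives all neurons the same long-time firing rate, and SFA keeps their adaptation currents together. Quenched currents give the neurons different rates, and so different adaptation currents. For quantitative purposes, the parameter $\Delta_\eta$ of that model is therefore better read as a noise intensity.

The closest earlier models are those of \cite{CC22,NLC}, where the closure is an assumption, and of \cite{PCM}, where the adaptation is no longer triggered by spikes. The rigorous work that we know on two-dimensional integrate-and-fire networks concerns the infinite-dimensional limit equation. Veltz \cite{Veltz} proves well-posedness and the existence of stationary distributions for delayed networks with random spiking and a superquadratic nonlinearity, which excludes the Izhikevich model. Cormier, L\"ocherbach and Schmutz \cite{CLS} give a criterion for the local stability of stationary states with synaptic depression. Uniform-in-time averaging has been obtained for other particle systems from exponential decay of the derivatives of a Markov semigroup \cite{Barre}. Our argument needs decay only for a single neuron under a given input, which is why it places no restriction on the collective dynamics.

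The results have several limitations. We have not computed $a_0$, so we do not claim that the value $a=0.0077$ used in \cite{CC23} is covered. Our constants are not uniform as $\Gamma\to0$. For $b=0$, the theorem therefore supports the model with very small $\Delta_\eta$ only when the limits $a\to0$ and $N\to\infty$ are taken first. Corollary~\ref{cor:burst} assumes a structure of the fast subsystem that we have not verified for the CA3 parameters, and it does not address the Torus bifurcations found in \cite{CC23} at fixed $a$. Finally, Gaussian noise does not preserve the Lorentzian family. In that case the natural aim is a similar bound for the population density closure of \cite{NLC}.

\appendix

\section{Solutions through a spike}\label{app:exist}

Fix a bounded input, a path of $L_k$ and a finite time interval. In this appendix, constants may depend on these choices and on $a$. The variable $\tilde v=v_k-\Gamma L_k$ satisfies $\tilde v'=\tilde v^2+A_1\tilde v+B_1-w_k$, with bounded measurable coefficients $A_1,B_1$. Hence the solution is unique between spikes.

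Put $Y=w_k-a\Re\big[\mu\big(\log(\tilde v+i)+af(\tilde v)\big)\big]$. The reset rule says that $Y$ is continuous at spikes. Direct differentiation, with the same cancellations as in \eqref{eq:key}, gives
\[
|Y'|+|(\arctan\tilde v)'|\le C(1+|Y|).
\]
So $Y$ is bounded and has a limit at each spike, and spikes cannot accumulate.

Near a spike time $t_*$, use $\phi=-1/\tilde v$ and $\hat w=w_k+ab\log|\phi|$. They satisfy
\[
\phi'=1-A_1\phi+(B_1-w_k)\phi^2,\qquad\hat w'=ab\big(\Gamma L_k-A_1+(B_1-w_k)\phi\big)-aw_k ,
\]
with $w_k=\hat w-ab\log|\phi|$. Write $\phi=(t-t_*)\phi_1$, with $\phi_1\in[1/2,2]$. Since $\log|\phi|=\log|t-t_*|+\log\phi_1$, the integral equations for $(\phi_1,\hat w)$ define a contraction on a short interval after $t_*$. This continues the solution uniquely, and the construction is adapted.

It\^o's formula holds between spikes. The identities of Sec.~\ref{sec:error} extend across a spike by taking one-sided limits. The coupled network is constructed successively on intervals of length $D$.

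\section{Bounds for the Riccati equation}\label{app:ric}

Consider $\zeta'=\zeta^2-A\zeta+Q+i\Gamma$, with $A$ and $Q$ real and bounded. Put $\zeta=-\varphi'/\varphi$ and $\Pi=\exp\int A$. Then $\varphi''+A\varphi'+(Q+i\Gamma)\varphi=0$, and
\begin{equation}\label{eq:green}
\big(\Pi\,\Im(-\varphi'\bar\varphi)\big)'=\Gamma\,\Pi\,|\varphi|^2,\qquad\Im(-\varphi'\bar\varphi)=|\varphi|^2\Im\zeta .
\end{equation}
On an interval of length at most one, normalize $|\varphi|^2+|\varphi'|^2=1$ and $\Pi=1$ at one end. Both quantities are then bounded above and below, and $\varphi''$ is bounded. It follows that the integral of $|\varphi|^2$ over any subinterval of fixed length is bounded below.

If $\Im(-\varphi'\bar\varphi)\ge0$ initially, \eqref{eq:green} shows that it is at least $c$ after any fixed positive time. This bounds $|\varphi|$ and $\Im\zeta$ from below, and $|\zeta|$ from above. If $\zeta$ starts in a compact subset of $\HH^+$, the same bounds hold from the start. Applying this on successive intervals, we see that forward solutions remain in a compact subset of $\HH^+$. The same argument applies backward in time in $\HH^-$.

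Now let $\varphi(t)=0$ and $\varphi'(t)=1$, and put $\sigma=t-u$. For small $\sigma$ we have $\varphi(u)=-\sigma+O(\sigma^2)$, so $\zeta(u)=1/\sigma+O(1)$. Eq.~\eqref{eq:green} gives $c\sigma\le-\Im\zeta(u)\le C\sigma$. Hence $|v-\zeta|\ge c\sigma$ for all real $v$, and $|v-\zeta|\ge1/(4\sigma)$ if $|v|<1/(4\sigma)$. For $\sigma$ bounded away from zero, the preceding paragraph applies. This proves \eqref{eq:sing} and the other properties of $\zeta_x$ used in Step 6.

\begin{proof}[Proof of Lemma~\ref{lem:ric}]
Let $W_\mathrm{max}=2m(1+|\mu|)$. As long as $|W|\le W_\mathrm{max}$, $z$ stays in a fixed compact subset of $\HH^+$. So for small $a$, the function $Y=W-a\Re[\mu\log(z+i)]$ satisfies $|Y-W|\le1/2$. By \eqref{eq:complex},
\[
Y'=-aW\Big(1-\Re\frac\mu{z+i}\Big)-a\Re\Big[\mu\,\frac{B+i\Gamma-(i+A)z}{z+i}\Big].
\]
The last fraction has modulus at most $m$. Condition \eqref{eq:H} implies $\kappa<1/7$, so by \eqref{eq:sign} the first bracket is at least $1/2$. Thus $|Y|$ decreases whenever $|Y|>2|\mu|m+1/2$. It follows that $|W|\le M+2|\mu|m+1<W_\mathrm{max}$, and the bound persists for all time. The compactness statements follow.

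For a backward solution, the imaginary part of \eqref{eq:back} reads
\[
\Re(2\zeta-A)=(\log y)'+\Gamma/y .
\]
Since $y$ is bounded above and below, this gives the second inequality of the lemma. Moreover,
\[
\big(\log(\zeta-i)\big)'=\zeta+\frac{(i-A)\zeta+B-W+i\Gamma}{\zeta-i},
\]
and the fraction has modulus at most $m+W_\mathrm{max}$. Therefore
\[
\Gamma\int_u^t\frac1y\le C+(2m+2W_\mathrm{max}+M)(t-u)\le C+m(7+4|\mu|)(t-u).
\]
The first inequality now follows from \eqref{eq:H}.
\end{proof}

\section{Probabilistic estimates}\label{app:prob}

We use Kunita's inequality \cite[Theorem 4.4.23]{Applebaum}. If $\mathcal M$ is the integral of a predictable function $H$ against a compensated Poisson measure with intensity $\nu(d\lambda)\,du$, then for $p\ge2$,
\[
\E\sup|\mathcal M|^p\le C_p\,\E\Big(\iint|H|^2\,d\nu\,du\Big)^{p/2}+C_p\,\E\iint|H|^p\,d\nu\,du .
\]

\begin{proof}[Proof of Lemma~\ref{lem:single}]
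Apply \eqref{eq:key} with the constant path $\zeta=-i$. Then $\Lambda$ is bounded, and $1-\Re(\mu/(v_k+i))$ lies in $[1/2,C]$. The jumps $H$ of $X_k$ satisfy $\int|H|^p\,d\nu\le C_pa^p$, by \eqref{eq:jumps} and because $f$ and $f'$ are bounded. For even $p$, Young's inequality then shows that the drift of $X_k^p$ is at most $-caX_k^p+C_pa$. After localization, this gives the uniform moment bound. The bound on the increments of $X_k$ follows from the inequalities of Kunita and Gronwall.

The imaginary part of \eqref{eq:ito}, with $\zeta=-i$, is
\[
\pi\,dn_k=d\arg(v_k+i)+O(1+|X_k|)\,dt-d\Im\mathcal M_k ,
\]
which bounds the spike count.

Finally, let $\psi(v)=\int_0^v(1+x^2)^{-3/4}dx$. The functions $\psi,\psi',\psi''$ are bounded, and $\psi(v_k)$ drops by $2\psi(\infty)$ at each spike. Between spikes, the drift of $\psi(v_k)$ is
\[
\psi'(v_k)\big(P(v_k)-w_k\big)+O(1)\ge c|v_k|^{1/2}-C(1+|X_k|).
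\]
Integrate over $[t_0,t_0+1]$. The previous two bounds and Kunita's inequality give the last bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
On a unit interval $[l,l+1]$, let $\mathcal M(u,\omega)$ be $\av{F}(u,\omega)-\av{F}(l,\omega)$ minus the integral of its drift at fixed $\omega$. This martingale is smooth in $\omega$, regarded as a point of $\mathbb R^2$. Choose a disc containing $K'$, with closure in $\HH^-$. On this disc, the jumps $H_k$ of $F_k$ and of its first two $\omega$-derivatives satisfy
\[
\int|H_k|^p\,d\nu\le C_p\gamma^p(1+|X_k|)^p\qquad(p\ge2),
\]
by \eqref{eq:jumps} and the boundedness of the derivatives of $\log(v-\omega)$.

The martingale part of $F_k$ is driven by $L_k$ alone. Apply Kunita's inequality to the combined Poisson measure of the $N$ neurons, and use Lemma~\ref{lem:single}. For these derivatives, we obtain
\[
\E\sup_u|\partial\mathcal M(u,\omega)|^p\le C_p\gamma^p\big(N^{-p/2}+N^{1-p}\big)\le C_p\gamma^pN^{-p/2}.
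\]
Integrate over the disc, and use the Sobolev embedding $W^{2,p}\subset C^1$ for $p>2$. This gives
\[
\sup_{u,\ \omega\in K'}\big(|\mathcal M|+|\nabla_\omega\mathcal M|\big)\le\gamma N^{-1/2}R_l',\qquad\|R_l'\|_{L^p}\le C_p .
\]

The function $\av{F}-\mathcal M$ is absolutely continuous in $u$ and smooth in $\omega$, so the ordinary chain rule applies to it along every Lipschitz path. Hence the part of the expression in the lemma that comes from $[l,l+1]\cap[t',t]$ equals
\[
\big[J\mathcal M(\cdot,\zeta)\big]-\int\big(J'\mathcal M+J\,\nabla_\omega\mathcal M\cdot\zeta'\big)\,du .
\]
Its modulus is at most $C\gamma e^{-c\gamma(j-l)}N^{-1/2}R_l'$. Summing over $l\le j$ proves the lemma, with $R_j=C\sum_{l\le j}\gamma e^{-c\gamma(j-l)}R_l'$.
\end{proof}

\end{document}
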